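\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rmrk}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\qed}{\hfill$\square$}

\begin{document}
\title{\bf Deep learning for binary time series without contraction:\\ the critical exponent is $3/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract}:
Kengne and Wade gave a learning rate close to $n^{-1/2}$ for deep neural networks trained on a binary autoregression of infinite order, when the Lipschitz coefficients $\alpha_k$ of the model have sum less than one and decay as $k^{-\gamma}$ with $\gamma>3$. We determine how far these two conditions can be relaxed. For every $\varepsilon>0$, we construct a model with transition probabilities within $\varepsilon$ of $1/2$, with $\sum_k\alpha_k\le1+\varepsilon$ and with $\alpha_k\le k^{-3/2+o(1)}$, which has several stationary laws. None of them is $\psi$-weakly dependent at a polynomial rate. We deduce that, if the sum may exceed one and $\gamma<3/2$, the minimax excess risk over a fixed class of networks need not tend to zero. Conversely, each of the conditions $\sum_k\alpha_k\le1$ and $\gamma>3/2$ is enough on its own for empirical risk minimization to reach the optimal rate $n^{-1/2}$.

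\medskip

{\em Keywords:} Deep neural networks, binary time series, $\psi$-weak dependence, minimax lower bound, chains with complete connections.

\section{Introduction}
Most guarantees for deep neural networks (DNNs) trained on a time series are obtained in two steps. A risk bound is first proved under a mixing or weak dependence condition, see for instance \cite{DK}, \cite{KW}, \cite{DM}, \cite{KO}. The condition is then checked on a model, often with the contraction argument of \cite{DW}. The assumptions that this puts on the model are sufficient for learning, but the method does not say which of them are needed.

\medskip

We study this question for the binary model of Kengne and Wade \cite[Section 5.2]{KW}. The labels $Y_t\in\{-1,1\}$ have conditional mean
\begin{equation}\label{model0}
f(Y_{t-1},Y_{t-2},\dots;\cX_{t-1},\cX_{t-2},\dots)
\end{equation}
given the past, where $(\cX_t)_{t\in\Z}$ is a process of covariates, possibly absent. For a fixed $p\ge1$, the input is $X_t=((Y_{t-1},\cX_{t-1}),\dots,(Y_{t-p},\cX_{t-p}))$, and one observes $(X_1,Y_1),\dots,(X_n,Y_n)$ from a stationary solution. Given a loss $\ell$ and a class $\cH$ of DNNs, the risk, the empirical risk and the excess risk of a predictor $h$ are
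\[
R(h)=\E[\ell(h(X_0),Y_0)],\qquad \widehat R_n(h)=\frac1n\sum_{t=1}^n\ell(h(X_t),Y_t),\qquad \cE(h)=R(h)-\inf_{h'\in\cH}R(h').
\]
The empirical risk minimization (ERM) algorithm returns a minimizer $\widehat h_n$ of $\widehat R_n$ over $\cH$, which we assume to exist and to be measurable.

\medskip

Let $\alpha_k$ be the Lipschitz coefficient of $f$ with respect to $Y_{t-k}$. In the case of polynomial decay, \cite{KW} states a rate $n^{-1/\alpha}$ for $\cE(\widehat h_n)$, for every $\alpha>2$, under assumptions which include
\begin{equation}\label{two}
\sum_{k\ge1}\alpha_k<1\qquad\text{and}\qquad \alpha_k=\mathcal O(k^{-\gamma})\ \text{ for some }\gamma>3 .
\end{equation}

Without covariates, (\ref{model0}) is a chain with complete connections, and its stationary laws are known as $g$-measures. The first condition in (\ref{two}) is the one-sided Dobrushin condition of \cite{FM}. Chazottes, Gallo and Takahashi \cite{CGT} proved Gaussian concentration under this condition (see also \cite{AD}). They also proved it under summable variations, which covers $\gamma>2$; the variation of order $k$ is the largest change of $f$ when all the lags beyond $k$ are modified. For $\gamma>3/2$ the stationary law is unique \cite{JO} (see \cite{JOP}, \cite{BCJO} for refinements), and \cite{GT} gives mixing rates and weaker deviation inequalities for non-summable variations.

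Examples with several stationary laws go back to Bramson and Kalikow \cite{BK}. Hulse \cite{Hu} gave one with $\sum_k\alpha_k\le1+\varepsilon$, but we know of no polynomial bound on its coefficients. Berger, Hoffman and Sidoravicius \cite{BHS} gave examples with variations in $\ell^{2+\varepsilon}$, a property which does not even make $(\alpha_k)$ summable. To our knowledge, no example with $|f|<1$ and $\alpha_k=\mathcal O(k^{-\gamma})$ was known for any $\gamma>1$, that is, anywhere in the Riemannian case of \cite{KW}.

\medskip

The contributions of this paper are the following.
\begin{itemize}
\item[(i)] \textbf{A nearly contracting model without polynomial weak dependence}. We construct $f$ with $|f|\le\varepsilon$, $\sum_k\alpha_k\le1+\varepsilon$ and $\alpha_k\le k^{-3/2+o(1)}$ which has several stationary laws. Under each of them, the sample mean and the least squares DNN estimator converge more slowly than any power of $n$.
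\item[(ii)] \textbf{Generalization bounds under a single condition}. If $\sum_k\alpha_k\le1$, or if $\gamma>3/2$, the ERM algorithm has rate $n^{-1/2}$, with an extra factor $\sqrt{\log n}$ when there are covariates. Hence neither the constant $1$ nor the exponent $3/2$ in (i) can be improved.
\item[(iii)] \textbf{A lower bound for all classification algorithms}. For the hinge loss, the minimax excess risk is of order $n^{-1/2}$ in the two cases of (ii). If the sum may exceed one and $\alpha_k\le Ak^{-\gamma}$ with $\gamma<3/2$ and $A$ large, it stays above a positive constant for all $n$. This holds even for networks with two hidden units.
\end{itemize}

Section 2 recalls the class of networks and Section 3 lists the assumptions. The example and the generalization bounds are stated in Section 4, and the minimax result in Section 5. All proofs are in Section 6.

\section{Deep Neural Networks}
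A network with activation function $\sigma:\R\to\R$ is a composition of affine maps, with $\sigma$ applied to each coordinate between two consecutive maps. As in \cite{KW}, $\cH=\cH_\sigma(L,N,B,F,S)$ is the class of real-valued networks $h$ with at most $L$ hidden layers, width at most $N$, parameters bounded by $B$, at most $S$ non-zero parameters, and $\|h\|_\infty\le F$. The class does not depend on $n$.

The lower bounds use very little of $\cH$. For the ReLU activation $\sigma(z)=\max(z,0)$ and $u,u'\in[-1,1]$, the network
\begin{equation}\label{net}
x\longmapsto u'+\frac{u-u'}{2}\big(\sigma(x_1+1)-\sigma(x_1-1)\big)
\end{equation}
equals $u$ when $x_1=1$ and $u'$ when $x_1=-1$. It belongs to $\cH$ as soon as $L,B,F\ge1$, $N\ge2$ and $S\ge7$.

\section{Notations and assumptions}
\begin{itemize}
\item $(x)_+=\max(x,0)$, $x\wedge x'=\min(x,x')$, and $[x]_c=\max(-c,\min(x,c))$. The letter $C$ denotes positive constants which do not depend on $n$ and may change from line to line.
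\item $\cL(x)=\exp\big(4(\log x)^{2/3}\big)$ for $x\ge1$. This function grows more slowly than any power of $x$, and $\cL(xx')\le\cL(x)\cL(x')$.
\item $\Omega=\{-1,1\}^{\N}$ has the product topology, and $\omega_t=(Y_t,Y_{t-1},\dots)\in\Omega$.
\item For a continuous $f:\Omega\to\R$, $\alpha_k(f)=\frac12\sup|f(y)-f(y')|$, the supremum being over the pairs which differ only in coordinate $k$. Then $|f(y)-f(y')|\le\sum_k\alpha_k(f)|y_k-y'_k|$ for all $y,y'$.
\end{itemize}

Let $f:\Omega\to(-1,1)$ be continuous. The model without covariates is
\begin{equation}\label{model}
\E[Y_t\mid\omega_{t-1}]=f(\omega_{t-1}).
\end{equation}
Then $(\omega_t)$ is a Markov chain on $\Omega$ with transition operator
\[
P_fu(y)=\sum_{s=\pm1}\frac{1+sf(y)}2\,u(s,y),
\]
and we identify the stationary solutions of (\ref{model}) with the invariant laws of $P_f$. We use three standard facts about such operators (see \cite{FM}).
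\begin{itemize}
\item[(F1)] If $f_j\to f$ uniformly and $\mu_j$ is a stationary solution for $f_j$, then $(\mu_j)$ has weak limit points, and they are stationary solutions for $f$.
\item[(F2)] Every stationary solution is a mixture of stationary ergodic solutions.
\item[(F3)] If $f$ depends on finitely many coordinates, there is exactly one stationary solution. It is an ergodic Markov chain of finite order.
\end{itemize}

We need only one consequence of $\psi$-weak dependence \cite{DL}, \cite[Definition 3.1]{KW}: if $(Y_t)$ has this property with coefficients $\epsilon(r)$, then $|\mathrm{Cov}(Y_0,Y_r)|\le C\epsilon(r)$.

\medskip

The first two assumptions concern the networks and the loss.
\begin{itemize}
\item[\textbf{(A1)}:] $\sigma$ is Lipschitz, and $\ell(\cdot,1)$, $\ell(\cdot,-1)$ are Lipschitz on $[-F,F]$.
\item[\textbf{(A2)}:] For all $u,u'\in[-1,1]$, some $h\in\cH$ satisfies, on $\{-1,1\}^p$, $h(x)=u$ if $x_1=1$ and $h(x)=u'$ if $x_1=-1$.
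\end{itemize}
Both hold for the ReLU classes containing (\ref{net}), with the hinge loss or the square loss. The last two assumptions describe the model with covariates, and serve only for the upper bound.
\begin{itemize}
\item[\textbf{(A3)}:] $(Y_t,\cX_t)_{t\in\Z}$ is stationary and $\E[Y_t\mid\omega_{t-1},(\cX_s)_{s\in\Z}]=f(\omega_{t-1};\cX_{t-1},\cX_{t-2},\dots)$. Moreover $|f|\le1-\delta$ for some $\delta\in(0,1/2]$ and, for two summable non-negative sequences $(\alpha_k)$ and $(\beta_k)$,
\[
|f(y;x)-f(y';x')|\le\sum_{k\ge1}\alpha_k|y_k-y'_k|+\sum_{k\ge1}\beta_k\|x_k-x'_k\| .
\]
\item[\textbf{(A4)}:] $\cX_t=g(\cX_{t-1},\cX_{t-2},\dots;\zeta_t)\in\R^{d_x}$, where $(\zeta_t)$ is i.i.d.\ and $\cX_t$ is a measurable function of $(\zeta_s)_{s\le t}$. Moreover $\|\cX_0\|\le D$ a.s.\ and $\E\|g(x;\zeta_0)-g(x';\zeta_0)\|\le\sum_kg_k\|x_k-x'_k\|$, with $g_k\ge0$ and $\sum_kg_k<1$.
\end{itemize}

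\section{A counterexample and generalization bounds}
\subsection{A nearly contracting model}
\begin{thm}\label{thm1}
Let $\varepsilon\in(0,1/2]$. There is a continuous $f_*:\Omega\to[-\varepsilon,\varepsilon]$ with
\[
\sum_{k\ge1}\alpha_k(f_*)\le1+\varepsilon\qquad\text{and}\qquad\alpha_k(f_*)\le Ck^{-3/2}\cL(k)\ \text{ for all }k\ge1,
\]
for which the model (\ref{model}) has the following properties.
\begin{enumerate}
\item[\rm(i)] It has at least two stationary ergodic solutions.
\item[\rm(ii)] Every stationary solution satisfies $\mathrm{Var}\big(n^{-1}\sum_{t=1}^nY_t\big)\ge\cL(n)^{-4}$ for $n$ large enough. In particular, none is $\psi$-weakly dependent with $\epsilon(r)=\mathcal O(r^{-b})$, for any $b>0$.
\item[\rm(iii)] Assume \textbf{(A2)}, $p=1$ and $\ell(u,y)=(u-y)^2$. For every stationary solution, $\E[\cE(\widehat h_n)]\ge\cL(n)^{-5}$ for $n$ large enough.
\end{enumerate}
\end{thm}

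The starting point is the linear function $f(y)=\sum_k\pi_ky_k$, where $(\pi_k)$ is a probability distribution of order $k^{-\gamma}$. Hammond and Sheffield \cite{HS} showed that this chain has non-constant stationary solutions when $\gamma<3/2$, and none when $\gamma>3/2$. It is not admissible here, because $f$ takes the values $\pm1$. Truncating $f$ does not work: the coefficients still have sum at most one, and Theorem \ref{thm2} below then gives the rate $n^{-1/2}$.

We therefore truncate at each scale and add back the conditional expectation of what the truncation will remove later. This correction is very small, and so are its Lipschitz coefficients. Yet it restores the linear equation exactly, up to martingale differences and a telescoping term, as in Gordin's decomposition \cite{Go}. Since the conditional expectation is computed under the corrected model, $f_*$ is obtained from a fixed point equation. Averages over rapidly growing windows already appear in \cite{BK}.

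\subsection{Generalization bounds}
\begin{thm}\label{thm2}
Assume \textbf{(A1)}, \textbf{(A3)}, \textbf{(A4)} and one of the two conditions
\begin{equation}\label{either}
\text{\rm(a)}\ \ \sum_{k\ge1}\alpha_k\le1,\qquad\qquad\text{\rm(b)}\ \ \alpha_k\le Ak^{-\gamma}\text{ for all $k$, with }\gamma>3/2 .
\end{equation}
For all $n\ge1$ and $\eta\in(0,1)$, with probability at least $1-\eta$,
\begin{equation}\label{gen}
\cE(\widehat h_n)\le2\sup_{h\in\cH}|R(h)-\widehat R_n(h)|\le C\sqrt{\frac{\log(2n/\eta)}{n}},
\end{equation}
where $C$ does not depend on $n$ or $\eta$. Without covariates, $\log(2n/\eta)$ can be replaced by $\log(2/\eta)$. If moreover $\alpha_k\le Ak^{-\gamma}$ for some $\gamma>1$, then $C$ depends on the process only through $(\gamma,A,\delta)$.
\end{thm}

\begin{rmrk}
Compared with (\ref{two}), case (a) needs no rate of decay, and case (b) needs no contraction and lowers the exponent from $3$ to $3/2$. On the other hand, we assume that the covariates are bounded and strictly exogenous and that $|f|$ stays away from $1$, which \cite[Section 5.2]{KW} does not require. Without covariates, the cases $\sum_k\alpha_k<1$ and $\gamma>2$ follow from \cite{CGT}.
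\end{rmrk}

\section{Application to binary classification}
In this section there are no covariates, so $X_t=(Y_{t-1},\dots,Y_{t-p})$, and $\ell(u,y)=(1-uy)_+$ is the hinge loss. For $\gamma>1$, $A,a>0$ and $\delta\in(0,1/2]$, let $\mathcal P(\gamma,A,a,\delta)$ be the set of stationary ergodic solutions of (\ref{model}), where $f$ ranges over the continuous functions with
\[
\|f\|_\infty\le1-\delta,\qquad\sum_{k\ge1}\alpha_k(f)\le a,\qquad\alpha_k(f)\le Ak^{-\gamma}\ \text{ for all }k\ge1 .
\]
Write $\cE_\nu$ for the excess risk under the law $\nu$. The minimax excess risk is
\[
\mathcal R_n=\inf_{\widetilde h_n}\ \sup_{\nu\in\mathcal P(\gamma,A,a,\delta)}\E_\nu\big[\cE_\nu(\widetilde h_n)\big].
\]
The infimum is over all algorithms which map the sample to a function $\widetilde h_n:\{-1,1\}^p\to\R$, in $\cH$ or not.

\begin{thm}\label{thm3}
Assume \textbf{(A1)} and \textbf{(A2)}.
\begin{enumerate}
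\item[\rm(i)] If $a\le1$ or $\gamma>3/2$, then $C^{-1}n^{-1/2}\le\mathcal R_n\le Cn^{-1/2}$ for all $n\ge1$, and the ERM algorithm attains the upper bound.
\item[\rm(ii)] If $a>1$ and $\gamma<3/2$, there is $A_0=A_0(\gamma,a,p)$ such that, for $A\ge A_0$,
\[
\mathcal R_n\ge c_*/p\qquad\text{for all }n\ge1,
\]
where $c_*>0$ is an absolute constant.
\item[\rm(iii)] In the situation of (ii), for every large $n$, there is a Markov chain of finite order $\nu\in\mathcal P(\gamma,A,a,\delta)$ with $\E_\nu[\cE_\nu(\widehat h_n)]\ge c_*/p$.
\end{enumerate}
\end{thm}

\begin{rmrk}
Each chain in (iii) is geometrically mixing. The theorem shows that the sample size it requires cannot be bounded in terms of $(\gamma,A,a,\delta)$. Some condition on $A$ is necessary in (ii), since $A\sum_kk^{-\gamma}\le1$ brings us back to (i). We do not settle the boundary case $\gamma=3/2$, $a>1$.
\end{rmrk}

\section{Proofs of the main results}
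\subsection{The construction}
Fix $c\in(0,1/4]$, $\tau\in(0,1)$ and an integer $J\ge4$. For $i\ge J-1$, set
\[
K_i=4^{i^3},\qquad\Lambda_i=\kappa\,2^{3i^2-i^3},\qquad\lambda_i=\Lambda_i-\Lambda_{i+1},\qquad c_i=c+2^{-i},
\]
where $\kappa\ge1$ is defined by $\Lambda_J=1-c/2$. Let $\rho=4\sum_{i\ge J}K_i^{-1}$. We take $J$ so large that
\begin{equation}\label{Jlarge}
2^{-J}+\rho\le\frac c2,\qquad3\rho\le\tau,\qquad\frac{1+3\Lambda_{J+1}}{1-\rho}\le1+\tau,\qquad2i\,e^{1-2^i}\le K_i^{-2}\ \text{ for all }i\ge J .
\end{equation}
For $i\ge J$, let $G_i=\max(K_i^{1/2},2\Lambda_{i-1}K_{i-1})$. The sequence $\Lambda_iK_i$ increases, and a direct computation gives $\Lambda_{i+1}K_i^{1/2}=\kappa2^{3i+2}$ and $\Lambda_{i+1}K_i=2^{6i}\Lambda_{i-1}K_{i-1}$. Hence
\begin{equation}\label{scales}
G_i\le2^{-3i}\Lambda_{i+1}K_i\qquad\text{and}\qquad2\lambda_lK_l\le G_i\ \text{ for }J\le l<i .
\end{equation}
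Define on $\Omega$
\[
v_i(y)=\frac1{K_i}\sum_{k=1}^{K_i}y_k,\qquad r_i^\pm=\lambda_i(\pm v_i-c_i)_+,\qquad r_i=r_i^+-r_i^- .
\]
Thus $\lambda_i[v_i]_{c_i}=\lambda_iv_i-r_i$ and $|r_i|\le\lambda_i\ind\{|v_i|>c_i\}$. Let $\Phi$ be the set of $4$-Lipschitz functions from $[-1,1]$ to $[-c,c]$.

The next proposition provides models of finite order whose mean is governed by a term of vanishing size $\Lambda_j$.

\begin{prop}\label{prop}
For all $j>J$ and $\varphi\in\Phi$, there is a function $f=f_{j,\varphi}$ of $(y_1,\dots,y_{K_j})$ with the following properties.
\begin{enumerate}
\item[\rm1.] $\|f\|_\infty\le2c$ and $\sum_k\alpha_k(f)\le1+\tau$. For all $k$, $\alpha_k(f-cy_1/2)\le\tau$ and $\alpha_k(f)\le Ck^{-3/2}\cL(k)$, where $C$ depends only on $J$.
\item[\rm2.] $f_{j,\varphi}$ is odd if $\varphi$ is odd, and is continuous in $\varphi$ for the sup-norms. There is a continuous $f_*$ such that $\sup_{\varphi\in\Phi}\|f_{j,\varphi}-f_*\|_\infty\to0$ as $j\to\infty$.
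\item[\rm3.] $P_f^{K_i}(r_i^2)\le K_i^{-2}$ for $J\le i<j$, and
\begin{equation}\label{ident}
f=\frac c2\,y_1+\sum_{i=J}^{j-1}\lambda_iv_i+\sum_{i=J}^{j-1}\big(P_f^{K_i}r_i-r_i\big)+\Lambda_j\,\varphi(v_j).
\end{equation}
\item[\rm4.] The stationary solution for $f_{j,\varphi}$ satisfies $\E[Y_0]=\E[\varphi(v_j(\omega_0))]$.
\end{enumerate}
\end{prop}

\noindent\textbf{Proof.} \emph{Step 1: the fixed point.} For a continuous $f$ with $\|f\|_\infty\le1/2$, set
\[
\Theta_if=\big(P_f^{K_i}r_i^+\big)\wedge K_i^{-2}-\big(P_f^{K_i}r_i^-\big)\wedge K_i^{-2},
\]
\[
\Gamma_{j,\varphi}f=\frac c2\,y_1+\sum_{i=J}^{j-1}\big(\lambda_i[v_i]_{c_i}+\Theta_if\big)+\Lambda_j\varphi(v_j).
\]
By (\ref{Jlarge}), $\|\Gamma_{j,\varphi}f\|_\infty\le c/2+c_J+\rho\le2c\le1/2$. Since $r_i^\pm$ is a symmetric function of the first $K_i$ coordinates,
\[
P_f^{K_i}r_i^\pm(y)=\sum_{w\in\{-1,1\}^{K_i}}r_i^\pm(w)\prod_{s=1}^{K_i}\frac{1+w_sf(w_{s-1},\dots,w_1,y)}2>0 .
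\]
Suppose that $|f(w_{s-1},\dots,w_1,y)-f'(w_{s-1},\dots,w_1,y')|\le\Delta_s$ for all $w$ and $s$. The map $u\mapsto\log(1+u)$ is $2$-Lipschitz on $[-1/2,1/2]$, so the logarithms of $P_f^{K_i}r_i^\pm(y)$ and $P_{f'}^{K_i}r_i^\pm(y')$ differ by at most $2\sum_s\Delta_s$. The map $u\mapsto e^u\wedge K_i^{-2}$ is $K_i^{-2}$-Lipschitz. Therefore
\begin{equation}\label{theta}
|\Theta_if(y)-\Theta_if'(y')|\le4K_i^{-2}\sum_{s=1}^{K_i}\Delta_s .
\end{equation}
Taking $y=y'$ shows that $\Gamma_{j,\varphi}$ is a contraction of ratio $\rho\le1/2$ for the sup-norm. Let $f_{j,\varphi}$ be its fixed point.

The map $\Gamma_{j,\varphi}$ preserves the closed set of functions of $(y_1,\dots,y_{K_j})$. If $\varphi$ is odd, it also preserves the odd functions, because $P_f^{K_i}r_i^+(-y)=P_f^{K_i}r_i^-(y)$ for odd $f$. The fixed point inherits these properties. Comparing the maps, we also get
\[
\|f_{j,\varphi}-f_{j,\varphi'}\|_\infty\le2\Lambda_j\|\varphi-\varphi'\|_\infty,\qquad\|f_{j+1,0}-f_{j,0}\|_\infty\le2(\lambda_j+K_j^{-2}).
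\]
The last bound is summable in $j$. This proves item 2.

\medskip

\emph{Step 2: the Lipschitz coefficients.} Let $f=f_{j,\varphi}$. Apply (\ref{theta}) with $f'=f$ and with $y,y'$ differing only in coordinate $k$. This gives
\begin{equation}\label{thetak}
\alpha_k(\Theta_if)\le4K_i^{-2}\sum_{s=1}^{K_i}\alpha_{k+s-1}(f).
\end{equation}
Summing over $k$ in the equation $f=\Gamma_{j,\varphi}f$, we obtain
\[
\sum_k\alpha_k(f)\le\frac c2+(\Lambda_J-\Lambda_j)+4\Lambda_j+\rho\sum_k\alpha_k(f).
\]
The sum is finite, so it is at most $(1+3\Lambda_j)/(1-\rho)\le1+\tau$.

Set $\bar\alpha_k=4\sum_{i\ge J:\,K_i\ge k}\Lambda_i/K_i$, which is non-increasing in $k$. By (\ref{thetak}),
\[
\alpha_k(f-cy_1/2)\le\bar\alpha_k+\rho\sup_{l\ge k}\alpha_l(f).
\]
The right-hand side is at most $8/K_J+\rho\le3\rho\le\tau$. For $k\ge2$, the same inequality gives $\sup_{l\ge k}\alpha_l(f)\le2\bar\alpha_k$. Let $i$ be the smallest index $i\ge J$ with $K_i\ge k$. Then $i\le\max(J,1+(\log_4k)^{1/3})$, so
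\begin{equation}\label{env}
\bar\alpha_k\le8\Lambda_i/K_i=8\kappa\,2^{3i^2}K_i^{-3/2}\le Ck^{-3/2}\cL(k).
\end{equation}
This proves item 1.

\medskip

\emph{Step 3: the minima in $\Theta_if$ have no effect.} Let $\PP_y$ be the law of the chain (\ref{model}) started from $\omega_0=y$. We show by induction on $i\in\{J,\dots,j-1\}$ that
\begin{equation}\label{rare}
\PP_y\big(|v_i(\omega_{K_i})|>c_i\big)\le K_i^{-2}\qquad\text{for all }y\in\Omega .
\end{equation}
This bound implies $\Theta_if=P_f^{K_i}r_i$ and $P_f^{K_i}(r_i^2)\le K_i^{-2}$, and so it gives item 3.

Assume (\ref{rare}) for all indices $l$ with $J\le l<i$; for $i=J$ there is nothing to assume. Then
\begin{equation}\label{split}
f=\frac c2\,y_1+\sum_{l=J}^{i-1}\lambda_lv_l+\sum_{l=J}^{i-1}\big(P_f^{K_l}r_l-r_l\big)+u,
\end{equation}
where $u$ collects the terms of index at least $i$. Since $c_l\le c_{i+1}$ for $l>i$ and $|\varphi|\le c_{i+1}$,
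\[
\|u\|_\infty\le\lambda_ic_i+\Lambda_{i+1}c_{i+1}+2K_i^{-2}=\Lambda_ic_i-2^{-i-1}\Lambda_{i+1}+2K_i^{-2}.
\]
Write $K=K_i$ and $\Sigma=Y_1+\dots+Y_K=Kv_i(\omega_K)$, and set
\begin{equation}\label{exi}
e_t=Y_t-f(\omega_{t-1}),\qquad\xi_{l,t}=r_l(\omega_{t+K_l})-P_f^{K_l}r_l(\omega_t),
\end{equation}
\[
M_0=\sum_{t=1}^Ke_t,\qquad M_l=\sum_{t=0}^{K-1}\xi_{l,t}\quad(J\le l<i).
\]
We have $\Sigma=M_0+\sum_{t=0}^{K-1}f(\omega_t)$, and we insert (\ref{split}) in this identity.

Shifting the sum $\Sigma$ by $k$ steps changes it by at most $2k$. So $\lambda_l\sum_{t=0}^{K-1}v_l(\omega_t)$ is within $2\lambda_lK_l$ of $\lambda_l\Sigma$, and $\frac c2\sum_{t=0}^{K-1}Y_t$ is within $1$ of $\frac c2\Sigma$. In the same way, $\sum_{t=0}^{K-1}(P_f^{K_l}r_l-r_l)(\omega_t)$ is within $2\lambda_lK_l$ of $-M_l$. Since $c/2+\sum_{l=J}^{i-1}\lambda_l=1-\Lambda_i$, it follows from (\ref{scales}) that
\begin{equation}\label{balance}
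\Lambda_i|\Sigma|\le K\Lambda_ic_i-2^{-i-1}K\Lambda_{i+1}+2iG_i+|M_0|+\sum_{l=J}^{i-1}|M_l| .
\end{equation}

We bound the random terms with the inequality $e^x\le1+x+x^2$ for $|x|\le1$. The $e_t$ are martingale differences, bounded by $2\le G_i$, with conditional variance at most $1$. Hence $\E_y\exp(\pm M_0/G_i)\le\exp(K/G_i^2)\le e$.

For $J\le l<i$, split $M_l$ into $K_l$ sums $M_{l,s}$ according to the residue $s$ of $t$ modulo $K_l$. Each $M_{l,s}$ is a sum of $K/K_l$ martingale differences. They are bounded by $2\lambda_l\le G_i/K_l$, and their conditional variances are at most $K_l^{-2}$ by the induction hypothesis. By convexity of the exponential,
\[
\E_y\exp(\pm M_l/G_i)\le\frac1{K_l}\sum_s\E_y\exp(\pm K_lM_{l,s}/G_i)\le\exp\Big(\frac{K}{K_lG_i^2}\Big)\le e .
\]
There are at most $i$ random terms in (\ref{balance}). By Markov's inequality, they are all at most $2^iG_i$ outside an event of probability at most $2ie^{1-2^i}\le K_i^{-2}$. By (\ref{scales}) and $i\ge4$, we have $i(2+2^i)G_i\le2^{-i-1}K\Lambda_{i+1}$. So, outside this event, (\ref{balance}) gives $|\Sigma|\le Kc_i$. This proves (\ref{rare}).

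\medskip

\emph{Step 4: the mean.} Integrate (\ref{ident}) against the stationary law. Each $v_i$ has mean $\E[Y_0]$ and each $P_f^{K_i}r_i-r_i$ has mean zero. Thus $\E[Y_0]=(1-\Lambda_j)\E[Y_0]+\Lambda_j\E[\varphi(v_j(\omega_0))]$, which is item 4. \qed

\medskip

Letting $j\to\infty$, we see that $f_*$ satisfies the bounds of item 1 and that $P_{f_*}^{K_i}(r_i^2)\le K_i^{-2}$ for all $i\ge J$. Since $|r_i|\le\lambda_i$, we can also pass to the limit in (\ref{ident}):
\begin{equation}\label{identstar}
f_*(y)=\sum_{k\ge1}\pi_ky_k+\sum_{i\ge J}\big(P_{f_*}^{K_i}r_i-r_i\big)(y),
\end{equation}
where $\sum_k\pi_ky_k=cy_1/2+\sum_{i\ge J}\lambda_iv_i(y)$. The $\pi_k$ are non-negative, have sum one, and satisfy $\pi_k\le Ck^{-3/2}\cL(k)$ by (\ref{env}).

\subsection{Proof of Theorem \ref{thm1}}
Take $c=\varepsilon/2$ and $\tau=\varepsilon$. The function $f_*$ then satisfies the stated bounds.

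\medskip

(i) For $\varphi\equiv c$ and $\varphi\equiv-c$, the stationary solutions for $f_{j,\varphi}$ have means $c$ and $-c$, by item 4 of Proposition \ref{prop}. By item 2 and (F1), $f_*$ has stationary solutions with these two means. The claim follows from (F2).

\medskip

(ii) Take a stationary solution, and let $s(k)$ be the standard deviation of $Y_1+\dots+Y_k$. With the notation (\ref{exi}) for $f=f_*$, equation (\ref{identstar}) gives
\begin{equation}\label{L2}
\sum_{k\ge1}\pi_k\sum_{t=1}^{n^2}(Y_t-Y_{t-k})=\sum_{t=1}^{n^2}e_t+\sum_{i\ge J}\ \sum_{t=0}^{n^2-1}\big(r_i(\omega_{t+K_i})-r_i(\omega_t)-\xi_{i,t}\big).
\end{equation}
Since $|f_*|\le1/2$, the first sum on the right has $L^2$ norm at least $\sqrt3\,n/2$. The variables $r_i(\omega_t)$ and $\xi_{i,t}$ have $L^2$ norm at most $1/K_i$, and $\xi_{i,t}$, $\xi_{i,t'}$ are orthogonal when $|t-t'|\ge K_i$. So the term of index $i$ has norm at most
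\[
\frac{2(n^2\wedge K_i)}{K_i}+\frac{(2n^2K_i)^{1/2}}{K_i}\le4nK_i^{-1/2}.
\]
These bounds have sum less than $n/4$. Hence (\ref{L2}) has $L^2$ norm at least $n/2$.

On the left of (\ref{L2}), the inner sum is the difference of two sums of $k\wedge n^2$ consecutive terms, so its norm is at most $2s(k\wedge n^2)$. By subadditivity, $s(k)\le ks(n)/n+k\wedge n$. With $w(x)=\sum_k\pi_k(k\wedge x)$, we obtain
\[
\frac n4\le\frac{s(n)}n\,w(n^2)+w(n).
\]
The bound on $\pi_k$ gives $w(x)\le Cx^{1/2}\cL(x)$. Therefore $s(n)/n\ge1/(C\cL(n^2))$ for large $n$. Since $\cL(n^2)=\cL(n)^{2^{2/3}}$ and $2^{2/3}<2$, the variance bound follows. Covariances of order $r^{-b}$ would make $s(n)/n$ decay as a power of $n$, so they are impossible.

\medskip

(iii) Let $m=\E[Y_0]$ and $\overline Y_n=n^{-1}\sum_{t=1}^nY_t$. The regression function $h^*(x)=\E[Y_1\mid Y_0=x]$ has the form $(1-b)m+bx$ with $|b|\le1/2$. By \textbf{(A2)}, it coincides on $\{-1,1\}$ with an element of $\cH$. Both values of $Y_0$ have probability at least $1/4$, so $\cE(h)\ge\frac14\max_{x=\pm1}|h(x)-h^*(x)|^2$.

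By \textbf{(A2)} again, $\widehat h_n$ equals the empirical conditional mean at each observed input. Hence $n^{-1}\sum_{t=1}^n\widehat h_n(Y_{t-1})=\overline Y_n$, and
\[
\max_{x=\pm1}|\widehat h_n(x)-h^*(x)|\ge\Big|\overline Y_n-\frac1n\sum_{t=1}^nh^*(Y_{t-1})\Big|\ge\frac12|\overline Y_n-m|-\frac1n .
\]
The claim now follows from (ii). \qed

\subsection{Proof of Theorem \ref{thm2}}
We first show that changing one label has a summable effect on the future. Blocks of growing length were used for couplings in \cite{JOP}, \cite{GT} and \cite{BCJO}. Here we also keep track of the number of disagreements, which the Lipschitz coefficients allow us to exploit.

\begin{lem}\label{lem}
Let $f_t:\Omega\to[-1+\delta,1-\delta]$, $t\ge1$, be continuous with $\alpha_k(f_t)\le\alpha_k$, and assume (a) or (b) in (\ref{either}). There is a summable sequence $(b_t)_{t\ge0}$, depending only on $\delta$ and $(\alpha_k)$, with the following property. For every $y\in\Omega$, the two chains with conditional means $f_t$ started from $\omega_0=(1,y)$ and $\omega'_0=(-1,y)$ can be coupled so that $\PP(Y_t\ne Y'_t)\le b_t$ for all $t\ge0$. If $\alpha_k\le Ak^{-\gamma}$ with $\gamma>1$, then $\sum_tb_t$ is bounded in terms of $(\gamma,A,\delta)$.
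\end{lem}

\noindent\textbf{Proof.} \emph{Case (a).} Let $(U_t)$ be i.i.d.\ and uniform on $[0,1]$. Set $I_0=1$ and, for $t\ge1$,
\[
Q_t=\sum_{k=1}^t\alpha_kI_{t-k},\qquad I_t=\ind\{U_t\le Q_t\wedge(1-\delta)\}.
\]
Couple the chains optimally at each step, so that they disagree at time $t$ exactly when $U_t\le|f_t(\omega_{t-1})-f_t(\omega'_{t-1})|/2$. By induction, $\ind\{Y_t\ne Y'_t\}\le I_t$. Let $b_t=\E[I_t]$. For $t\ge1$ we have $b_t=\sum_{k\le t}\alpha_kb_{t-k}-\E(Q_t-1+\delta)_+$. Summing over $t$ gives, for every $n$,
\begin{equation}\label{loss}
\Big(1-\sum_k\alpha_k\Big)\sum_{t=0}^nb_t+\sum_{t=1}^n\E(Q_t-1+\delta)_+\le1 .
\end{equation}
If $\sum_k\alpha_k\le1-\delta/4$, then $\sum_tb_t\le4/\delta$.

Otherwise, choose $K$ with $\sum_{k>K}\alpha_k\le\delta/8$, and let $\mathcal K=\{k\le K:\alpha_k\ge\delta/(8K)\}$. Then $\sum_{k\in\mathcal K}\alpha_k\ge1-\delta/2$. Let $T=\sum_{k\in\mathcal K}k\le K^2$. Suppose that $I_t=1$ and that $U_{t+s}\le\delta/(8K)$ for $1\le s<T$. Then $I_{t+s}=1$ for every $s<T$ which is a sum of distinct elements of $\mathcal K$. This includes $s=T-k$ for each $k\in\mathcal K$, so $Q_{t+T}\ge1-\delta/2$. Therefore
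\[
\E(Q_{t+T}-1+\delta)_+\ge\frac\delta2\Big(\frac\delta{8K}\Big)^{K^2}b_t,
\]
and (\ref{loss}) bounds $\sum_tb_t$ in terms of $\delta$ and $K$. If $\alpha_k\le Ak^{-\gamma}$, then $K$ can be chosen in terms of $(\gamma,A,\delta)$.

\medskip

\emph{Case (b).} The constants below depend only on $(\gamma,A,\delta)$. The coupling proceeds in rounds, the first of which starts at time $0$. A round is made of consecutive blocks of lengths $2^i$, $i=0,1,\dots$ On each block, we use a maximal coupling of the two conditional laws given the two pasts. The round ends with the first block which contains a disagreement, and the next round then starts.

Suppose that there are at most $W$ disagreements when a round starts, and that block $i$ is reached. Within this block, these disagreements are at lags at least $2^i$. So, for a common word in the block, the two conditional means differ by at most $\Delta=C2^{-i\gamma}(W\wedge2^i)$.

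The relative entropy between the laws on $\{-1,1\}$ with means $u$ and $u'$ is at most $(u-u')^2/(1-u'^2)$. By the chain rule, the relative entropy between the two laws of the block is at most $2^i\Delta^2/\delta$. Moreover, both laws give each word a probability at least $(\delta/2)^{2^i}$. By Pinsker's inequality, the block contains a disagreement with conditional probability at most
\[
\varrho_i(W)=\min\big\{1-\delta^{2^i},\ C2^{i(1/2-\gamma)}(W\wedge2^i)\big\}.
\]
Fix $q\in(1,\gamma-1/2)$. Using $W\wedge2^i\le2^i$ for the first bound and $W\wedge2^i\le W$ for the second, we get
\[
\prod_{i\ge0}(1-\varrho_i(W))\ge\epsilon_0>0,\qquad\sum_{i\ge0}2^{iq}\varrho_i(W)\le CW,
\]
with $\epsilon_0$ independent of $W$. In particular, each round lasts forever with conditional probability at least $\epsilon_0$.

Let $W_0=1$. If the first $k$ rounds end, let $W_k$ be $1$ plus the total length of their last blocks; this bounds the number of disagreements so far. Otherwise let $W_k=0$. Then $\PP(W_k>0)\le(1-\epsilon_0)^k$. Fix $\vartheta\in((1-\epsilon_0)^{1/q},1)$. By Minkowski's inequality and $q>1$,
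\[
\E[W_{k+1}^q\mid\text{the first $k$ rounds}]^{1/q}\le(1-\epsilon_0)^{1/q}W_k+(CW_k)^{1/q}\le\vartheta W_k+C\ind\{W_k>0\}.
\]
Hence $\|W_{k+1}\|_q\le\vartheta\|W_k\|_q+C(1-\epsilon_0)^{k/q}$, and so $\|\sup_kW_k\|_q\le\sum_k\|W_k\|_q\le C$. A round which ends is less than twice as long as its last block. So there is no disagreement after time $2\sup_kW_k$, and we can take $b_0=1$ and $b_t=Ct^{-q}$. \qed

\medskip

We now pass from the coupling to concentration by the usual martingale method, as in \cite{CCKR} and \cite{CGT} for the labels and in \cite{DF} for the covariates. Let $\Xi$ be a function of $(Y_t,\cX_t)_{1-p\le t\le n}$ which changes by at most $1$ when one label is changed, and which is $1$-Lipschitz in each $\cX_t$. We claim that
\begin{equation}\label{conc}
\E\exp\big(\theta(\Xi-\E[\Xi])\big)\le\exp(Cn\theta^2)\qquad\text{for all }\theta\in\R .
\end{equation}

\emph{The labels.} Fix the covariate path $x$. Given this path, the labels form a chain with conditional means $f_t=f(\cdot\,;x_{t-1},x_{t-2},\dots)$. For $s\le n$, let $V_s(y)$ be the expectation of $\Xi$ for this chain started from $\omega_s=y$. With $b_t=0$ for $t<0$, Lemma \ref{lem} gives
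\[
|V_s(1,y)-V_s(-1,y)|\le d_s:=\sum_{t=1-p}^nb_{t-s},\qquad\sup_sd_s\le C,\qquad\sum_{s\le n}d_s\le Cn .
\]
Consider a second chain started from $\omega_{t_0}=y$, with conditional means $f'_t$ and expectation $\E'$. Taking expectations in $\Xi-V_{t_0}(y)=\sum_{t_0<s\le n}(V_s(\omega_s)-V_{s-1}(\omega_{s-1}))$ gives
\begin{equation}\label{hybrid}
|\E'[\Xi]-V_{t_0}(y)|\le\frac12\sum_{t_0<s\le n}d_s\|f_s-f'_s\|_\infty .
\end{equation}
For $t_0\le-p$, a change of the initial past amounts to such a change of conditional means, with $\|f_s-f'_s\|_\infty\le2\sum_{k\ge s-t_0}\alpha_k$. By dominated convergence, $\sup V_{t_0}-\inf V_{t_0}\to0$ as $t_0\to-\infty$. The intervals $[\inf V_{t_0},\sup V_{t_0}]$ are nested, so $V_{t_0}$ converges uniformly to a constant $\Psi(x)$. The Azuma--Hoeffding inequality then yields
\begin{equation}\label{conc1}
\E[\Xi\mid\cX]=\Psi(\cX),\qquad\E\big[e^{\theta(\Xi-\Psi(\cX))}\mid\cX\big]\le\exp\Big(\frac{\theta^2}8\sum_sd_s^2\Big)\le e^{Cn\theta^2}.
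\end{equation}

\emph{The covariates.} By (\ref{hybrid}), $|\Psi(x)-\Psi(x')|\le\sum_{t\le n}w_t\|x_t-x'_t\|$, where
\[
w_t=\ind\{t\ge1-p\}+\frac12\sum_{t<s\le n}d_s\beta_{s-t},\qquad\sup_tw_t\le C,\qquad\sum_{t\le n}w_t\le Cn .
\]
Let $\cX'$ be the path obtained when $\zeta_s$ is replaced by an independent copy. It agrees with $\cX$ before time $s$. Define $u_0=1$ and $u_t=\sum_{k\le t}g_ku_{t-k}$, so that $\sum_tu_t=(1-\sum_kg_k)^{-1}$. By \textbf{(A4)} and induction on $t\ge s$,
\[
\E\big[\|\cX_t-\cX'_t\|\mid\zeta_s,\zeta_{s-1},\dots\big]\le2Du_{t-s}.
\]
So the increment at time $s$ of the martingale $\E[\Psi(\cX)\mid\zeta_s,\zeta_{s-1},\dots]$ is bounded by $2D\sum_{s\le t\le n}w_tu_{t-s}$. These bounds are at most $C$ and have sum at most $Cn$. By the zero--one law, the martingale tends to $\E[\Xi]$ as $s\to-\infty$. The Azuma--Hoeffding inequality and (\ref{conc1}) give (\ref{conc}).

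\medskip

\emph{The supremum over $\cH$.} The class has finitely many architectures and bounded parameters, and the inputs are bounded. By \textbf{(A1)}, the losses are uniformly bounded, and $h(x)$ is uniformly Lipschitz in $x$ and in the parameters. Hence (\ref{conc}) applies to $\Xi=n\widehat R_n(h)/C$, with $C$ independent of $h$. Also, $\cH$ has a $1/n$-net of cardinality at most $(2n)^C$ for the sup-norm on the inputs. A union bound gives the second inequality in (\ref{gen}). The first follows from the definition of $\widehat h_n$.

Without covariates, $(X_t,Y_t)$ takes $2^{p+1}$ values. Then $\sup_h|R(h)-\widehat R_n(h)|$ is at most $C$ times the largest deviation of their empirical frequencies, and it suffices to apply (\ref{conc}) to the $2^{p+1}$ counts. In this case the constant depends on the process only through $\sum_tb_t$. \qed

\subsection{Proof of Theorem \ref{thm3}}
For a predictor $h$, write $\bar h=[h]_1$. The hinge risk satisfies
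\begin{equation}\label{hinge}
R(h)\ge1-\E[Y_0\bar h(X_0)],\quad\text{with equality if }|h|\le1\text{ on }\{-1,1\}^p .
\end{equation}

(i) The upper bound follows by integrating the tail bound of Theorem \ref{thm2}. For the lower bound, take $f\equiv\pm m$ with $m=1/(4\sqrt{n+p})$. By Pinsker's inequality, the two laws of the sample are at total variation distance at most $1/2$. Fix $x\in\{-1,1\}^p$. By \textbf{(A2)} and (\ref{hinge}), the excess risks of $h$ are at least $4^{-p}m(1\mp\bar h(x))$. So, for any algorithm, the two expected excess risks have sum at least $4^{-p}m$.

\medskip

(ii) Apply Proposition \ref{prop} with $c=10^{-5}/p$ and $\tau=\min(a-1,c^2/(2p))$. Since $\gamma<3/2$, there is $A_0$ such that, for $A\ge A_0$, all stationary ergodic solutions for the $f_{j,\varphi}$ and for $f_*$ belong to $\mathcal P(\gamma,A,a,\delta)$. We write $m(\nu)=\E_\nu[Y_0]$.

The proof has three steps. The best prediction after the label $-1$ depends on whether $m(\nu)$ is above or below $c/2$. We then build chains with mean $3c/4$ whose samples look like a mixture of ergodic laws, a fixed proportion of which have mean below $c/2$. No algorithm can do well on both.

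\medskip

\emph{Step 1: the excess risk in terms of the mean.} Let $\nu$ be a stationary solution for $f=f_{j,\varphi}$ or $f=f_*$, and let $m=m(\nu)$, so that $|m|\le2c$. Set $u(y)=f(1,\dots,1,y)-c/2$, with $p$ ones. By item 1 of Proposition \ref{prop},
\[
|f(x,y)-cx_1/2-u(y)|\le2p\tau\le c^2\qquad\text{for all }x\in\{-1,1\}^p,\ y\in\Omega .
\]
Taking $(x,y)=\omega_p$ and integrating gives $|m-\E[u(\omega_0)]|\le2c^2$. Hence $|\E[f(x,\omega_0)]-m-cx_1/2|\le3c^2$ for each fixed $x$.

Next, $\E[Y_{p+1}\ind\{X_{p+1}=x\}]=\E[f(x,\omega_0)\,\PP(X_{p+1}=x\mid\omega_0)]$. The quantity $2^p\,\PP(X_{p+1}=x\mid\omega_0)$ is a product of $p$ factors in $[1-2c,1+2c]$, so it is within $4pc$ of $1$. Therefore
\[
\big|2^p\,\E[Y_0\ind\{X_0=x\}]-m-cx_1/2\big|\le11pc^2 .
\]
By \textbf{(A2)}, $\cH$ contains a function equal to $h^*(x)=\mathrm{sign}(m+cx_1/2)$ on $\{-1,1\}^p$. By (\ref{hinge}),
\[
\cE_\nu(h)\ge2^{-p}\sum_x(m+cx_1/2)\big(h^*(x)-\bar h(x)\big)-22pc^2 .
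\]
All terms of the sum are non-negative, and we keep those with $x_1=-1$. Let $z(h)\in[-1,1]$ be the average of $\bar h$ over these points. Then
\begin{equation}\label{excess}
\cE_\nu(h)+22pc^2\ge\frac12\Big(\big|m-\frac c2\big|-\big(m-\frac c2\big)z(h)\Big).
\end{equation}

\emph{Step 2: the chains.} For $\theta\in[-c,c]$, let $\varphi_\theta(v)=\max(\theta,[4v]_c)$, which belongs to $\Phi$. Fix $j>J$. By item 2 of Proposition \ref{prop}, (F1) and (F3), the mean of the stationary solution for $f_{j,\varphi_\theta}$ is continuous in $\theta$. It is $0$ at $\theta=-c$, because $\varphi_{-c}$ is odd and the solution is unique. It is $c$ at $\theta=c$, by item 4. So, for some $\theta$, the stationary solution $\mu_j$ has $m(\mu_j)=3c/4$.

We have $\varphi_\theta=c$ on $[c/4,1]$ and $\varphi_\theta\ge-c$. Item 4 then gives $3c/4\ge c-2c\,\mu_j(v_j<c/4)$, that is, $\mu_j(v_j<c/4)\ge1/8$. For $J\le i\le j$, $v_j$ is an average of shifts of $v_i$. By Jensen's inequality,
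\[
\E_{\mu_j}(c/2-v_i)_+\ge\E_{\mu_j}(c/2-v_j)_+\ge c/32 .
\]
Let $\mu$ be a weak limit point of $(\mu_j)$. Then $\E_\mu(c/2-v_i)_+\ge c/32$ for all $i\ge J$. By (F1) and (F2), $\mu=\int\nu\,\Pi(d\nu)$, where $\Pi$ is carried by the stationary ergodic solutions for $f_*$. Letting $i\to\infty$, the ergodic theorem gives
\begin{equation}\label{mass}
\int(c/2-m(\nu))_+\,\Pi(d\nu)\ge c/32 .
\end{equation}

\emph{Step 3: conclusion.} Fix $n$ and an algorithm $\widetilde h_n$. Set $z_n(\nu)=\E_\nu[z(\widetilde h_n)]$ and $\Delta_n(\nu)=\E_\nu[\cE_\nu(\widetilde h_n)]$. By (\ref{excess}),
\[
\frac c8\big(1-z_n(\mu_j)\big)\le\Delta_n(\mu_j)+22pc^2,\qquad\frac12\big(c/2-m(\nu)\big)_+\big(1+z_n(\nu)\big)\le\Delta_n(\nu)+22pc^2 .
\]
The sample involves only $n+p$ labels, so $z_n(\mu_j)\to z_n(\mu)=\int z_n\,d\Pi$ along the subsequence that defines $\mu$. Write $2=(1+z_n)+(1-z_n)$ in (\ref{mass}), and use $(c/2-m(\nu))_+\le5c/2$. We get
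\[
\frac c{16}\le\int(c/2-m)_+(1+z_n)\,d\Pi+\frac{5c}2\big(1-z_n(\mu)\big)\le2\int\Delta_n\,d\Pi+20\sup_j\Delta_n(\mu_j)+484\,pc^2 .
\]
Since $pc=10^{-5}$, it follows that
\begin{equation}\label{final}
2\int\Delta_n\,d\Pi+20\sup_j\Delta_n(\mu_j)\ge\frac c{18}.
\end{equation}
All the laws in (\ref{final}) belong to $\mathcal P(\gamma,A,a,\delta)$. Hence $\mathcal R_n\ge c/400$, which is (ii) with $c_*=10^{-5}/400$.

\medskip

(iii) For the ERM algorithm, $\Delta_n$ is uniformly bounded. Since $(X_t,Y_t)$ takes finitely many values, the ergodic theorem gives $\Delta_n(\nu)\to0$ for each ergodic $\nu$. So the integral in (\ref{final}) tends to zero, and $\sup_j\Delta_n(\mu_j)>c/400$ for large $n$. Each $\mu_j$ is a Markov chain of finite order. \qed

\begin{thebibliography}{99}\small
\bibitem{AD} P. Alquier and P. Doukhan. Empirical concentration for chains with infinite memory. arXiv:2610.32265 (2026).
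\bibitem{BCJO} N. Berger, D. Conache, A. Johansson and A. \"Oberg. Doeblin measures: uniqueness and mixing properties. arXiv:2303.13891 (2023).
\bibitem{BHS} N. Berger, C. Hoffman and V. Sidoravicius. Non-uniqueness for specifications in $\ell^{2+\epsilon}$. \emph{Ergodic Theory Dynam. Systems} 38 (2018).
\bibitem{BK} M. Bramson and S. Kalikow. Nonuniqueness in $g$-functions. \emph{Israel J. Math.} 84 (1993).
\bibitem{CCKR} J.-R. Chazottes, P. Collet, C. K\"ulske and F. Redig. Concentration inequalities for random fields via coupling. \emph{Probab. Theory Related Fields} 137 (2007).
\bibitem{CGT} J.-R. Chazottes, S. Gallo and D. Y. Takahashi. Optimal Gaussian concentration bounds for stochastic chains of unbounded memory. arXiv:2001.06633 (2020).
\bibitem{DM} N. Deb and D. Mukherjee. Trade-off between dependence and complexity for nonparametric learning -- an empirical process approach. arXiv:2401.08978 (2024).
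\bibitem{DF} J. Dedecker and X. Fan. Deviation inequalities for separately Lipschitz functionals of iterated random functions. \emph{Stochastic Process. Appl.} 125 (2015).
\bibitem{DK} M. L. Diop and W. Kengne. Statistical learning for $\psi$-weakly dependent processes. arXiv:2210.00088 (2022).
\bibitem{DL} P. Doukhan and S. Louhichi. A new weak dependence condition and applications to moment inequalities. \emph{Stochastic Process. Appl.} 84 (1999).
\bibitem{DW} P. Doukhan and O. Wintenberger. Weakly dependent chains with infinite memory. \emph{Stochastic Process. Appl.} 118 (2008).
\bibitem{FM} R. Fern\'andez and G. Maillard. Chains with complete connections: general theory, uniqueness, loss of memory and mixing properties. \emph{J. Stat. Phys.} 118 (2005).
\bibitem{GT} C. Gallesco and D. Y. Takahashi. Mixing rates for potentials of non-summable variations. arXiv:2006.06824 (2020).
\bibitem{Go} M. I. Gordin. The central limit theorem for stationary processes. \emph{Dokl. Akad. Nauk SSSR} 188 (1969).
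\bibitem{HS} A. Hammond and S. Sheffield. Power law P\'olya's urn and fractional Brownian motion. \emph{Probab. Theory Related Fields} 157 (2013).
\bibitem{Hu} P. Hulse. An example of non-unique $g$-measures. \emph{Ergodic Theory Dynam. Systems} 26 (2006).
\bibitem{JO} A. Johansson and A. \"Oberg. Square summability of variations of $g$-functions and uniqueness of $g$-measures. \emph{Math. Res. Lett.} 10 (2003).
\bibitem{JOP} A. Johansson, A. \"Oberg and M. Pollicott. Unique Bernoulli $g$-measures. \emph{J. Eur. Math. Soc.} 14 (2012).
\bibitem{KO} W. Kengne and E. Mossa Ockegna. Adaptive deep nonparametric regression from dependent data under covariate shift. arXiv:2607.20309 (2026).
\bibitem{KW} W. Kengne and M. Wade. Deep learning for $\psi$-weakly dependent processes. arXiv:2302.00333 (2023).
\end{thebibliography}
\end{document}
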